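# A Covering Formula for the Distribution of Treatment Effects under Support Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2014) characterized sharp bounds on the distribution of treatment effects (DTE) for two potential outcomes with known absolutely continuous marginals and a closed support restriction. I extend that characterization to a covering formula: the largest possible probability of an event equals the smallest total probability of countably many simple point-identified events that cover it. With two outcomes, the formula holds for every closed restriction and every Borel event that is regular on the boundary of the restriction. This includes all Borel events under closed convex or polynomial restrictions. With any finite number of outcomes, it holds when the restriction and the event are Borel lattices. The marginals are arbitrary, and the formula remains exact in cases where Kantorovich duality fails. Examples show that the hypotheses cannot be dropped. I also derive explicit DTE bounds, which tighten three bounds previously reported as sharp.

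## 1 Introduction

This paper asks what marginal distributions and a support restriction reveal about individual treatment effects. There are potential outcomes $Y=(Y_0,\dots,Y_m)$, each with a known distribution, and theory supplies a set $C$ with $\Pr(Y\in C)=1$. The leading parameter is the DTE,
$$F_\Delta(\delta)=\Pr(\Delta\le\delta),\qquad \Delta=Y_m-Y_0 .$$
Other parameters of the same kind are the share of people whose effect lies in a given set and the share for whom a given treatment is best.

Without a restriction, sharp DTE bounds are due to Makarov (1981); see also Frank et al. (1987) and Fan and Park (2010). Kim (2014, Theorem 1) treated two outcomes and an arbitrary closed $C$ by developing Kantorovich duality for $\{0,1,\infty\}$-valued costs. That method has two limits. Duality can fail when the event or the restriction is not closed, even under the monotone treatment response (MTR) assumption of Manski (1997). Also, the step from dual functions to sets works only with two marginals.

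I give a characterization that passes both limits. When the restriction implies a statement of the form "if $Y_i\in A$ then $Y_j\in B$," the probability of $\{Y_i\notin A,\ Y_j\in B\}$ is point-identified. Covering an event by such sets gives an upper bound on its probability. Theorem 1 shows that this bound is sharp in three cases:

1. There are two outcomes, $C$ is any closed set, and the event is regular on the boundary of $C$. This case contains Kim's setting.
2. There are any finite number of outcomes, and $C$ and the event are Borel lattices. No closedness is required.
3. There are two outcomes, $C$ is a Borel lattice, and the event is any Borel set.

The closest recent work is Côté and Wang (2026a). They find the extreme values of $\Pr(\Delta>\delta)$ under MTR by explicit coupling algorithms, and they also treat intermediate treatment levels. For the DTE under MTR, my results give formulas for a problem they have solved; my contribution concerns general restrictions and events. Arnold et al. (2020) and Nutz and Wang (2022) obtain the smallest joint distribution function of two ordered outcomes. For finitely valued outcomes, Hashimoto et al. (2026) compute bounds numerically under monotonicity assumptions, and Koch and Imai (2026) determine which support restrictions give point identification.

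In the transportation literature, the case $C=\mathbb R^2$ of the covering formula goes back to Strassen (1965) and Kellerer (1984). It fails for general events in three dimensions; see Côté and Wang (2026b, Section 4.2). Beiglböck and Schachermayer (2011) discuss duality gaps for costs with infinite values, and Beiglböck et al. (2012) show that the dual value equals that of a relaxed problem. Most of the work below consists in turning solutions of a relaxed problem into distributions that satisfy the restriction exactly. The idea of first discarding sets that no admissible distribution charges is familiar from martingale transport (Beiglböck et al. (2017)).

Section 2 gives the setup and the covering approach. Section 3 states the main results and applies them to economic examples. Section 4 compares the bounds with earlier ones, and Section 5 concludes. Appendix A contains the proofs and Appendix B discusses computation.

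## 2 Basic Setup, Existing DTE Bounds and Covering Approach

### 2.1 Basic Setup

Let $m\ge1$. The outcome $Y_t$ has distribution $\mu_t$ and distribution function $F_t$. Atoms and singular parts are allowed. Let $\Pi$ be the set of distributions on $\mathbb R^{m+1}$ with these marginals. For a Borel set $C$, let $\Pi_C=\{\pi\in\Pi:\pi(C)=1\}$, and call its members *admissible*. The only standing assumption is that the marginals do not refute the restriction.

**Assumption 1.** $\Pi_C$ is nonempty.

For a Borel event $E$, put
$$\overline P(E)=\sup_{\pi\in\Pi_C}\pi(E).$$
The sharp bounds on $\Pr(Y\in E)$ are $1-\overline P(E^c)$ and $\overline P(E)$. They need not be attained, but every value strictly between them is, since $\Pi_C$ is convex. The sharp DTE bounds are
$$F^L_\Delta(\delta)=1-\overline P(y_m-y_0>\delta),\qquad F^U_\Delta(\delta)=\overline P(y_m-y_0\le\delta).$$

I use two classes of sets. A subset of $\mathbb R^{m+1}$ is a *lattice* if it contains the coordinatewise maximum $x\vee y$ and minimum $x\wedge y$ of any two of its points. A subset of $\mathbb R^2$ is *thin* if each bounded part of it lies in finitely many graphs $\{y_1=f(y_0)\}$ or $\{y_0=f(y_1)\}$ of Borel functions.

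**Example 1 (Lattices).** For nondecreasing $g$, the sets $\{y_j\le g(y_i)\}$ and $\{y_j<g(y_i)\}$ are lattices. So is any intersection of lattices. This covers MTR over ordered doses or in a factorial design, upper and lower limits on effects, and the selection groups of the extended Roy model. The events $\{\Delta\le\delta\}$, $\{\Delta>\delta\}$ and $\{Y_t>Y_s\text{ for all }s\ne t\}$ are lattices too.

**Example 2 (Thin boundaries).** A convex set has a thin boundary. So does $\{g\le0\}$ when $g$ is a polynomial, or is continuously differentiable with nonzero gradient on $\{g=0\}$. The property is preserved by finite unions and intersections.

### 2.2 DTE Bounds for Two Outcomes under a Closed Restriction

The result to be extended is the following. My proofs do not rely on it.

**Lemma 1 (Kim (2014), Theorem 1).** *Let $m=1$, let the marginals be absolutely continuous, and let $C$ be closed. Then*
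$$\min_{\pi\in\Pi_C}\pi(y_1-y_0<\delta)=\sup_{\{A_k\}}\sum_{k=-\infty}^{\infty}\max\{\mu_0(A_k)-\mu_1(A_k^C),0\}.$$
*The supremum runs over decreasing sequences of open sets. The set $A_k^C$ consists of those $y_1$ such that $(y_0,y_1)\in C$ for some $y_0\in A_{k+1}$, or for some $y_0\in A_k$ with $y_1-y_0\ge\delta$. A symmetric formula gives $F_\Delta^U(\delta)$.*

Thus Lemma 1 evaluates $\overline P$ on the two closed half-planes $\{\Delta\ge\delta\}$ and $\{\Delta\le\delta\}$. The only duality theorem I use concerns bounded functions and involves no restriction.

**Lemma 2 (Kellerer (1984), Theorem 2.14 and Corollary 2.18).** *For a bounded Borel function $h$ on $\mathbb R^{m+1}$,*
$$\sup_{\eta\in\Pi}\int h\,d\eta=\inf\sum_t\int f_t\,d\mu_t ,$$
*where the infimum runs over integrable real Borel functions with $\sum_tf_t(y_t)\ge h(y)$ for all $y$.*

This equality can fail when an infinite penalty is attached to $C^c$. Take two uniform marginals on $[0,1]$, $C=\{y_1\ge y_0\}$ and $E=\{y_1>y_0\}$. Then $\overline P(E)=0$, while the Kantorovich dual bound is $1$ (Beiglböck and Schachermayer (2011), Example 4.1).

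### 2.3 Covering Approach

A *marginal event* is a set $H=\{y:y_t\in A\}$ with $A$ Borel. I write $\mu(H)=\mu_t(A)$. It is a *threshold event* if $A$ is $\emptyset$, $\mathbb R$, $(-\infty,a)$ or $(-\infty,a]$.

A *layer* is a set $S=H'\setminus H$, where $H$ and $H'$ are marginal events with $C\cap H\subset H'$. Its *weight* is $|S|=\mu(H')-\mu(H)$. For $\eta\in\Pi$,
$$|S|\le\eta(S)=|S|+\eta(H\setminus H')\le|S|+\eta(C^c).\tag{1}$$
Hence every admissible distribution gives $S$ probability $|S|$. Define
$$\rho(E)=\inf\Big\{\sum_{k=1}^\infty|S_k|:\ S_1,S_2,\dots\text{ are layers covering }C\cap E\Big\}.$$
Define $\tau(E)$ in the same way using only *threshold layers*, for which $H$ and $H'$ are threshold events. Both $\rho$ and $\tau$ are monotone and countably subadditive. For Borel $E$ and marginal $H$,
$$\overline P(E)\le\rho(E)\le\tau(E),\qquad \tau(H)\le\mu(H).\tag{2}$$
The last inequality follows from outer regularity, because each $\{a<y_t\le b\}$ is a threshold layer.

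Kim's chains are particular covers. Given $\mathbb R=A_1\supset\dots\supset A_{K+1}=\emptyset$, the layers $\{y_0\notin A_{k+1},\ y_1\in A_k^C\}$ cover $C\cap\{\Delta\ge\delta\}$. Their total weight is $1-\sum_{k\le K}[\mu_0(A_k)-\mu_1(A_k^C)]$.

General covers can do more. In the example after Lemma 2, the layers $\{y_0\le q<y_1\}$ with rational $q$ cover $E$ and have weight zero. So $\rho(E)=0$, which is the correct value.

## 3 Main Results

### 3.1 Characterization

**Theorem 1.** *Let $C$ and $E$ be Borel sets and let Assumption 1 hold. Then*
$$\overline P(E)=\rho(E)$$
*in each of the following cases.*

*(i) $m=1$, $C$ is closed, and $E\cap\partial C$ is the union of a closed set and a thin set.*

*(ii) $m$ is arbitrary, and $C$ and $C\cap E$ are lattices.*

*(iii) $m=1$ and $C$ is a lattice.*

*In case (ii), also $\overline P(E)=\tau(E)$. Moreover, in that case, for each $\varepsilon>0$ a single admissible $\pi$ satisfies $\pi(E\cap H)\ge(1-\varepsilon)\overline P(E\cap H)$ for all threshold events $H$.*

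**Proof.** See Appendix A. ∎

Case (i) contains every closed event under every closed restriction, and so covers the setting of Lemma 1 with arbitrary marginals. That special case follows by Kim's level-set argument. The new content of (i) is that $E$ is arbitrary in the interior of $C$, and entirely arbitrary when $\partial C$ is thin. For closed restrictions as in Example 2, the theorem gives both sharp bounds on $\Pr(\Delta\in B)$ for every Borel set $B$.

Case (ii) gives both $F^L_\Delta(\delta)$ and $F^U_\Delta(\delta)$ under every Borel lattice restriction, using the marginals of all treatments. By the last assertion, each bound on the conditional DTE $\Pr(\Delta\le\delta\mid Y_0\le a)$ is sharp uniformly in $a$.

**Remark 1 (The hypotheses cannot be dropped).** Appendix A gives an example with $\overline P(E)<\rho(E)$ in each of these situations:

- (a) $m=2$ and $C\cap E$ is a lattice, but $C$ is not.
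- (b) $m=2$ and $C=\mathbb R^3$, but $E$ is not a lattice.
- (c) $m=1$, $E$ is closed and $\partial C$ is thin, but $C$ is not closed.
- (d) $m=1$, $C$ is closed and $E=\{y_1>y_0\}$, but the boundary condition in (i) fails.

For closed lattices the DTE bounds can be written with real numbers in place of sets. The restriction and all the other treatments enter only through the function
$$\kappa(a,b)=\overline P(y_0\le a,\ y_m>b).$$

**Theorem 2.** *Let $C$ be a closed lattice. For every $\delta$,*
$$\min_{\pi\in\Pi_C}\pi(y_m-y_0<\delta)=\sup\Big\{F_m(a_K+\delta)-F_0(a_1)-\sum_{k=1}^{K-1}\kappa(a_{k+1},a_k+\delta)\Big\}^+,\tag{3}$$
$$F^U_\Delta(\delta)=1-\sup\Big\{\sum_{k=1}^K[F_0(a_k)-F_m(a_k+\delta)]-\sum_{k=1}^{K-1}\kappa(a_k,a_{k+1}+\delta)\Big\}^+.\tag{4}$$
*Here $x^+=\max\{x,0\}$, and the suprema run over $K\ge1$ and $a_1<\dots<a_K$. Each value is attained by a mixture of two comonotone distributions. The bound $F^L_\Delta(\delta)$ is the right limit of (3) at $\delta$.*

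**Proof.** See Appendix A. ∎

The terms with $K=1$ give the Makarov bounds.

### 3.2 Economic Examples

#### 3.2.1 Monotone Treatment Response

**Corollary 1.** *If $C=\{y_0\le y_1\le\dots\le y_m\}$, then (3) and (4) hold with*
$$\kappa(a,b)=\inf_{c_1\le\dots\le c_m\le b}\Big\{(F_0(a)-F_0(c_1))^++\sum_{j=1}^m[F_{j-1}(c_j)-F_j(c_j)]\Big\}.$$

**Proof.** See Appendix A. ∎

For $m=1$, this expression for $\kappa$ is equivalent to the bound of Arnold et al. (2020). Kim (2014, Corollary 1) reports that the Makarov upper bound remains sharp under MTR. Formula (4) shows that it need not: several Makarov terms can be added when $F_0-F_1$ is small somewhere between them. Section 4 gives an example.

#### 3.2.2 Concave and Convex Treatment Response

In Kim's panel setting, the baseline outcome $w$ at input level $t_W$ is observed. The outcomes $Y_0$ and $Y_1$ correspond to inputs $t_0$ and $t_1$, with $t_W<t_0<t_1$. I take all distributions conditional on $w$ and put
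$$h(y)=w+\frac{t_1-t_W}{t_0-t_W}(y-w).$$
A nondecreasing concave response means $Y_0\le Y_1\le h(Y_0)$. A nondecreasing convex response means $Y_0\ge w$ and $Y_1\ge h(Y_0)$.

**Corollary 2.** *Under concave response, (3) and (4) hold with*
$$\kappa(a,b)=\min\Big\{\inf_{c\le b}[F_0(a\vee c)-F_1(c)],\ \inf_{c\in\mathbb R}\big[(F_0(a)-F_0(c))^++(F_1(h(c))-F_1(b))^+\big]\Big\}.$$
*Under convex response, they hold with $\kappa(a,b)=\inf_{c\le b}[F_0(a\vee h^{-1}(c))-F_1(c)]$.*

**Proof.** See Appendix A. ∎

#### 3.2.3 Roy Model

In the extended Roy model, a person facing cost $c$ takes the treatment when $Y_1-Y_0\ge c$. The untreated satisfy $Y_1-Y_0<c$. Those who leave treatment when the cost rises to $c'$ satisfy $c\le Y_1-Y_0<c'$. Neither restriction is closed, so Lemma 1 does not apply. Both are lattices. Given the marginals within such a group, Theorem 1(iii) yields the sharp bounds on the probability of every Borel event in that group.

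## 4 Numerical Illustration

I use three designs in which the bounds can be computed exactly. All marginals are absolutely continuous. Let $N\ge2$, let $J$ be uniform on $\{0,\dots,N-1\}$, and let $U$ be an independent uniform variable on $(0,1)$.

| Design | Bound | Kim (2014) | Sharp value |
|---|---|---|---|
| 1. MTR | upper, on $F_\Delta(1)$ | $1-1/N$ (Corollary 1) | $0$ |
| 2. Concave | lower, on $F_\Delta(1)$ | $1/2$ (Corollary 2(i)) | $1$ |
| 2. Convex | upper, on $F_\Delta(1/2)$ | $3/4$ (Corollary 2(ii)) | $1/2$ |
| 3. MTR, many doses | lower, on $F_\Delta(m+1)$ | $1/N$ (Theorem 1, end doses only) | $1$ |

**Design 1.** Let $Y_0\sim3J+U$ and $Y_1\sim3J+2+U$. The maximum of $F_0(a)-F_1(a+1)$ is $1/N$, so the Makarov upper bound is $1-1/N$. This maximum is reached at each $a_k=3k-2$, $k=1,\dots,N$. Since $F_0(3k)=F_1(3k)$, the corresponding $\kappa$ terms in (4) vanish. Hence $F^U_\Delta(1)=0$.

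**Design 2.** Let $w=0$, $h(y)=2y$, $Y_0\sim U$ and $Y_1\sim2U$. Either shape restriction forces $Y_1=2Y_0$, because the two sides are ordered and have equal means. So $F_\Delta(\delta)=\delta$ on $[0,1]$.

Kim's concave lower bound is the MTR lower bound on $\Pr(\Delta<1)$. It is at least $F_1(1)-F_0(0)=1/2$. It is at most $1/2$, because adding an independent fair $\{0,1\}$ variable to $Y_0$ satisfies MTR and gives the right marginal. Kim's convex upper bound is the Makarov bound, $3/4$.

In these two designs the earlier corollaries are valid but not sharp. Their derivations restrict the sets in Kim's Theorem 1 to half-lines, which loses information. The theorem itself is unaffected.

**Design 3.** Let $m=2N-2$ and $Y_t=t+2J_t+U_t$, with $(J_t,U_t)$ distributed as $(J,U)$. MTR forces $J_t\ge J_{t-1}$, hence $J_t=J_{t-1}$ almost surely. Therefore $\Delta<m+1$.

If only the two end doses are used, the coupling $J_m=J_0+1 \pmod N$, $U_m=U_0$ satisfies MTR. It gives $F_\Delta(m+1)=1/N$, which equals the Makarov term $F_m(m+1)-F_0(0)$.

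## 5 Conclusion

Sharp bounds under support restrictions can often be found by covering the event of interest with point-identified layers. This description contains the known two-outcome characterization, extends it to events and restrictions for which Kantorovich duality fails, and applies to any finite number of treatments under lattice restrictions.

The bounds remain pointwise in $\delta$. Restrictions that tie three counterfactual outcomes together without forming a lattice, such as concavity with no observed baseline, are not covered.

## Appendix A

### Proof of Theorem 1

By (2), it suffices to bound $\overline P$ from below. I begin with two lemmas. The first adapts the level-set argument of Kim (2014, Lemma A.1). The second uses the exhaustion argument of Halmos and Savage (1949).

**Lemma A.1.** *Let $m=1$ and let $D\subset C$ be Borel. There are $\eta_n\in\Pi$ with $\eta_n(C)\to1$ and $\liminf_n\eta_n(D)\ge\rho(D)$.*

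**Proof.** Let $\varphi,\psi$ be integrable, with $\psi(y_1)-\varphi(y_0)\ge\mathbf 1_D-n\mathbf 1_{C^c}$. Since $\varphi(y_0)\le\psi(y_1)$ on $C$, each set $S_x=\{\varphi(y_0)\le x<\psi(y_1)\}$ is a layer. For each $s$, the layers $S_{s+k}$, $k\in\mathbb Z$, cover $D$. So for any admissible $\pi$,
$$\rho(D)\le\int_0^1\sum_k\pi(S_{s+k})\,ds=\int(\psi-\varphi)\,d\pi=\int\psi\,d\mu_1-\int\varphi\,d\mu_0 .$$
Lemma 2 gives $\rho(D)\le\sup_{\eta\in\Pi}[\eta(D)-n\eta(C^c)]$. Take $\eta_n$ within $1/n$ of this supremum. Then $\eta_n(D)\ge\rho(D)-1/n$ and $\eta_n(C^c)\le2/n$. ∎

**Lemma A.2.** *For each Borel set $D$ there are an admissible $\pi^0$ and Borel sets $B_0,\dots,B_m$ such that, for every $t$, the $t$-th marginal of $\pi^0|_D$ is equivalent to $\mu_t|_{B_t}$ and $\overline P(D\cap\{y_t\notin B_t\})=0$.*

**Proof.** Let $B_t(\pi)$ be the set where the $t$-th marginal of $\pi|_D$ has positive $\mu_t$-density. Choose admissible $\pi_n$ along which $\sum_t\mu_t(B_t(\pi_n))$ tends to its supremum. Then $\pi^0=\sum_{n\ge1}2^{-n}\pi_n$ attains the supremum. Put $B_t=B_t(\pi^0)$. If an admissible $\pi$ charged $D\cap\{y_t\notin B_t\}$, then $(\pi+\pi^0)/2$ would exceed the supremum. ∎

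#### Proof of case (i)

*Step 1: closed events.* Suppose $E$ is closed, and apply Lemma A.1 to $D=C\cap E$. As $\Pi$ is weakly compact, a subsequence of $\eta_n$ converges to some $\pi\in\Pi$. The sets $C$ and $D$ are closed, so $\pi(C)=1$ and $\pi(D)\ge\rho(D)$. Thus $\overline P=\rho$ on closed sets.

*Step 2: removing an unused part of the interior.* Let $O$ be the interior of $C$, and apply Lemma A.2 to $O$. The set $B_t^c$ is the union of a $\mu_t$-null set and countably many compact sets. So, apart from a subset of a null marginal event, $O\cap\{y_t\notin B_t\}$ is a countable union of closed sets on which $\overline P$ vanishes. By Step 1 and (2),
$$\rho(O\setminus(B_0\times B_1))=0.\tag{A.1}$$

*Step 3: adjusting marginals.* Partition $O$ into countably many half-open squares $R_k$. Let $f_{tk}$ be the $\mu_t$-density of the $t$-th marginal of $\pi^0|_{R_k}$, chosen to vanish off the corresponding side of $R_k$. Up to a null set, $B_t=\bigcup_k\{f_{tk}>0\}$.

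Fix $\theta>0$. Choose $c>0$, an integer $p$ and, for each $t$, disjoint Borel sets $B_{tk}\subset\{f_{tk}\ge c\}$, $k\le p$, with $\mu_t(B_t\setminus\bigcup_kB_{tk})<\theta$. Suppose that finite signed measures $e_0,e_1$ satisfy
$$e_t\text{ is concentrated on }\textstyle\bigcup_kB_{tk},\qquad e_t(B_{tk})=0\ \text{ for all }k,\qquad e_t\ge-c\mu_t.\tag{A.2}$$
Then some distribution on $C$ has marginals $\mu_t+e_t$. Indeed, for $k\le p$ the two measures $f_{tk}\mu_t+e_t|_{B_{tk}}$ are nonnegative, have mass $\pi^0(R_k)$, and live on the two sides of $R_k$. Replace $\pi^0|_{R_k}$ by any coupling of them.

*Step 4: passing to a limit.* Write $E\cap\partial C$ as a disjoint union $E_0\cup\Gamma$, with $E_0$ closed and $\Gamma$ thin. Choose a square $Q$ with $\rho(Q^c)<\theta$, and put
$$D=E_0\cup(\Gamma\cap Q)\cup\bigcup_{k,l\le p}D_{kl},\qquad D_{kl}=E\cap O\cap(B_{0k}\times B_{1l}).$$
Then $D\subset C\cap E$, and (A.1) gives $\rho(E)\le\rho(D)+3\theta$.

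Partition $\mathbb R^2$ into finitely many Borel pieces $P$: the sets $C^c$, $C\setminus D$, $E_0$ and $D_{kl}$, and parts of $\Gamma\cap Q$ that each lie in one graph. Take $\eta_n$ from Lemma A.1. By tightness, along a subsequence each $\eta_n|_P$ converges weakly to a finite measure $\sigma^P$. Then $\sum_P\sigma^P\in\Pi$, and the masses of the $\sigma^P$ with $P\subset D$ sum to at least $\rho(D)$.

The marginals of $\eta_n|_P$ have $\mu_t$-densities $g^P_{tn}$ with values in $[0,1]$. By weak compactness in $L^2$ and Mazur's lemma, I may replace $\eta_n$ by a convex combination of $\eta_n,\eta_{n+1},\dots$ so that all these densities converge in $L^1$. The weak limits are unchanged, so the limits $g_t^P$ are the marginal densities of $\sigma^P$.

Now $\sigma^{C^c}=0$. By closedness, $\sigma^{C\setminus D}$ lives on $C$ and $\sigma^{E_0}$ lives on $E_0$. If $P$ lies in a graph, then $\eta_n|_P$ is the image of one of its marginals under a fixed map. It therefore converges in total variation, and $\sigma^P$ lives on $P$. Only the limits for the pieces $D_{kl}$ remain to be handled.

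*Step 5: repairing those limits.* Fix $\varepsilon>0$ and $P=D_{kl}$. Multiply $\eta_n|_P$ by
$$\prod_{t=0,1}\min\{1,\ g_t^P(y_t)/g_{tn}^P(y_t)\}.$$
The resulting marginals are dominated by those of $\sigma^P$. The mass lost is at most $\sum_t\|g^P_{tn}-g^P_t\|_1$, which tends to zero. Taking $n$ large and rescaling gives a measure $\tilde\sigma^P$ on $P$ with the same mass as $\sigma^P$ and with marginals at most $1+\varepsilon$ times those of $\sigma^P$. If $\sigma^P=0$, take $\tilde\sigma^P=0$. The marginals of both measures live on $B_{0k}$ and $B_{1l}$.

Let $\tilde\eta$ be $\sum_P\sigma^P$ after these replacements. It lives on $C$ and satisfies $\tilde\eta(D)\ge\rho(D)$. Its marginals are $\mu_t+d_t$, where $d_t\le\varepsilon\mu_t$, and $d_t$ lives on $\bigcup_kB_{tk}$ with $d_t(B_{tk})=0$.

Thus $e_t=-(c/\varepsilon)d_t$ satisfies (A.2). Step 3 gives $\pi'$ on $C$ with marginals $\mu_t+e_t$. The mixture $(c\tilde\eta+\varepsilon\pi')/(c+\varepsilon)$ is admissible, so
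$$\overline P(E)\ge\frac c{c+\varepsilon}\,(\rho(E)-3\theta).$$
Let $\varepsilon\to0$ and then $\theta\to0$. ∎

#### Lemmas for the lattice cases

A *family* $\nu=(\nu_0,\dots,\nu_m)$ consists of finite measures on $\mathbb R$ with a common mass $M$. I write $\nu(H)=\nu_t(A)$ for $H=\{y_t\in A\}$, and $[\gamma]$ for the family of marginals of a measure $\gamma$.

Let $q_t(u)=\inf\{a:\nu_t((-\infty,a])\ge u\}$. These quantile functions are left-continuous. The *comonotone coupling* of $\nu$ is the image of Lebesgue measure on $(0,M)$ under $q=(q_0,\dots,q_m)$.

Call $\nu$ *$L$-ordered* if $\nu(H)\le\nu(H')$ for all threshold events with $L\cap H\subset H'$.

The next lemma is a form of the pairwise description of lattices in Topkis (1976).

**Lemma A.3.** *Let $L$ be a lattice, $y\in\mathbb R^{m+1}$ and $\varepsilon\ge0$. Suppose that for all $i,j$, including $i=j$, some $x^{ij}\in L$ has $x_i^{ij}\le y_i$ and $x_j^{ij}\ge y_j-\varepsilon$. Then some $z\in L$ has $y_t-\varepsilon\le z_t\le y_t$ for all $t$.*

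**Proof.** The point $\bigwedge_ix^{ij}$ is at most $y$, and its $j$-th coordinate is at least $y_j-\varepsilon$. Take $z=\bigvee_j\bigwedge_ix^{ij}$. ∎

**Lemma A.4.** *Let $\gamma$ be a finite measure concentrated on a Borel lattice $L$. Let $\beta$ be an $L$-ordered family with $\beta_t\ll[\gamma]_t$ for all $t$. Then the comonotone coupling of $\nu=\beta+[\gamma]$ is concentrated on $L$.*

**Proof.** Fix $i,j$, and put $H_u=\{x_i\le q_i(u)\}$ and $H'_u=\{x_j<q_j(u)\}$. Let $T$ be the set of $u\in(0,M)$ with $L\cap H_u\subset H_u'$. By Lemma A.3 with $\varepsilon=0$, it suffices to show that each such $T$ is Lebesgue null.

Quantiles satisfy $\nu(H_u)\ge u\ge\nu(H'_u)$. For $u\in T$,
$$\nu(H_u')-\nu(H_u)=[\beta(H_u')-\beta(H_u)]+\gamma(H_u'\setminus H_u),$$
and both terms on the right are nonnegative. Hence $\nu(H_u)=u$ and $\gamma(H_u'\setminus H_u)=0$. In particular, $q_i$ is strictly increasing on $T$.

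Let $T_0$ consist of a countable dense subset of $T$ together with the countably many points of $T$ that are isolated from the left. Choose a $\sigma$-compact set
$$L'\subset L\setminus\bigcup_{v\in T_0}(H'_v\setminus H_v)$$
of full $\gamma$-measure. Its projection $B$ on coordinate $i$ is Borel, and $\nu_i(B^c)=0$ by absolute continuity.

Suppose that $u\in T\setminus T_0$ and that some $x\in L'$ has $x_i=q_i(u)$. For $v\in T_0$ with $v<u$, we have $x\notin H_v$, and hence $x\notin H_v'$. That is, $x_j\ge q_j(v)$. Letting $v\uparrow u$ gives $x_j\ge q_j(u)$. So $x\in(L\cap H_u)\setminus H_u'$, which contradicts $u\in T$. Therefore $T\setminus T_0$ lies in the null set $q_i^{-1}(B^c)$. ∎

**Lemma A.5.** *For each $\theta>0$ there are $r>0$ and a Borel set $C_\theta\subset C$ with $\tau(C\setminus C_\theta)<\theta$ and the following property. If a threshold layer $S$ has $|S|<r$, then $S\cap C_\theta$ lies in a marginal event of probability at most $|S|$.*

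**Proof.** There are finitely many pairs of coordinates, so it suffices to treat layers $H'\setminus H$ in which $H$ concerns $y_i$ and $H'$ concerns $y_j$, for one pair $(i,j)$. If $i=j$, the layer is itself a marginal event. Assume $i\ne j$.

Let $\omega(y)$ be the infimum of the weights of such layers containing $y$. It depends only on $(y_i,y_j)$, is nonincreasing in $y_i$, and is nondecreasing in $y_j$. Put $u=F_i(y_i)$ and $v=F_j(y_j)$. Then
$$\big(\mu(H)<u,\ v<\mu(H')\big)\ \Longrightarrow\ y\in H'\setminus H\ \Longrightarrow\ \big(\mu(H)\le u,\ v\le\mu(H')\big).\tag{A.3}$$
The quantile transformation shows that, for Borel $B\subset\mathbb R$,
$$\mu_t\{a:\mu_t(\{a\})=0,\ F_t(a)\in B\}\le\operatorname{Leb}(B).\tag{A.4}$$

Let $X$ be the set where neither $y_i$ nor $y_j$ is an atom of its marginal. On $S\cap X\cap\{u\le v\}$, (A.3) gives $u\in[\mu(H),\mu(H')]$. By (A.4), this part of $S$ lies in a marginal event of probability at most $|S|$. It remains to show that
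$$N_r=\{\omega<r\}\setminus(X\cap\{u\le v\})$$
satisfies $\tau(N_r)\to0$ as $r\to0$. One then obtains $C_\theta$ by deleting from $C$ a cover of $C\cap N_r$ of small total weight.

*Atoms.* Fix an atom $a$ of $\mu_i$. On $\{y_i=a\}$, $\omega$ is a nondecreasing function $\omega_a(y_j)$. If $\omega_a(b)=0$, then $\{y_i=a,\ y_j\le b\}$ lies in layers of arbitrarily small weight. The set $\{y_i=a,\ \omega=0\}$ is a countable union of such sets, so it is $\tau$-null. Hence
$$\tau(y_i=a,\ \omega<r)\le\min\big\{\mu_i(\{a\}),\ \mu_j(0<\omega_a<r)\big\}.$$
The sum over atoms tends to zero by dominated convergence. Atoms of $\mu_j$ are handled symmetrically.

*The set $X\cap\{v<u\}$.* Attach to each layer the interval $[\mu(H),\mu(H')]$. Let $Z$ be the closed set of points of $[0,1]$ every neighborhood of which contains one of these intervals.

For $z\in Z$ and $\varepsilon>0$, (A.3) shows that $\{v\le z-\varepsilon,\ u\ge z+\varepsilon\}$ lies in layers of arbitrarily small weight. So $\{v<z<u\}$ is $\tau$-null. Taking a countable dense subset of $Z$ shows that the set where $(v,u)$ meets $Z$ is $\tau$-null.

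Let $Z^\varepsilon$ be the open $\varepsilon$-neighborhood of $Z$. By compactness, for small $r$ the interval of every layer of weight below $r$ lies in $Z^\varepsilon$. Suppose that $\omega(y)<r$, $v<u$ and $(v,u)\cap Z=\emptyset$. By (A.3), $[v,u]$ meets such an interval, so $u$ or $v$ belongs to $Z^\varepsilon$. If that endpoint is in $Z$, it is one of the countably many points of $Z$ isolated from one side. Now (A.4) gives
$$\limsup_{r\to0}\tau(N_r\cap X)\le2\operatorname{Leb}(Z^\varepsilon\setminus Z).$$
The right side tends to zero with $\varepsilon$, since $Z$ is closed. ∎

**Lemma A.6.** *Let $C$ be a Borel lattice.*

*(a) Take $r$ and $C_\theta$ from Lemma A.5. If $\eta\in\Pi$ and $0<\lambda<r/(r+\eta(C^c))$, then some admissible $\pi$ satisfies $\pi\ge\lambda\,\eta|_{C_\theta}$.*

*(b) If $N$ is Borel and $\overline P(N)=0$, then $\tau(N)=0$.*

**Proof.** (a) Put $\eta'=\eta|_{C_\theta}$ and $\lambda_0=r/(r+\eta(C^c))$. Every threshold layer $S=H'\setminus H$ has $\lambda_0\eta'(S)\le|S|$. This follows from Lemma A.5 if $|S|<r$, and from (1) otherwise. Since $\eta'$ lives on $C$, we have $\eta'(S)=\eta'(H')-\eta'(H)$. So $\beta=\mu-\lambda_0[\eta']$ is a $C$-ordered family.

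For any admissible $\pi^0$,
$$\mu-\lambda[\eta']=(\lambda/\lambda_0)\beta+(1-\lambda/\lambda_0)[\pi^0].$$
By Lemma A.4, this family has a coupling on $C$. Adding $\lambda\eta'$ to it gives $\pi$.

(b) By (a), $\eta(N\cap C_\theta)=0$ for all $\eta\in\Pi$. Given $\varepsilon>0$, Lemma 2 provides $f_t$ with $\sum_tf_t\ge\mathbf 1_{N\cap C_\theta}$ and $\sum_t\int f_t\,d\mu_t<\varepsilon$. Since $\sum_t\inf f_t\ge0$, adding constants that sum to zero makes every $f_t$ nonnegative.

The marginal events $\{f_t\ge1/(m+1)\}$ cover $N\cap C_\theta$. Markov's inequality and (2) give $\tau(N)\le(m+1)\varepsilon+\theta$. Both $\varepsilon$ and $\theta$ are arbitrary. ∎

#### Proof of case (ii)

Put $D=C\cap E$, and define $G(H)=\tau(D\cap H)$ for threshold events $H$. Monotonicity and subadditivity of $\tau$ give
$$D\cap H\subset H'\ \Longrightarrow\ G(H)\le G(H'),\tag{A.5}$$
$$C\cap H\subset H'\ \Longrightarrow\ G(H')-G(H)\le\mu(H')-\mu(H).\tag{A.6}$$

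Apply these to nested half-lines in one coordinate. The increments of $G$ lie between zero and those of $\mu_t$, and $G(\emptyset)=0$. So there is a measure $\alpha_t\le\mu_t$ that agrees with $G$ on all threshold events in that coordinate. Each $\alpha_t$ has mass $\tau(D)$. By (A.5), the family $\alpha$ is $D$-ordered. By (A.6), the family $\mu-\alpha$ is $C$-ordered.

Apply Lemma A.2 to $D$. Lemma A.6(b) gives $\tau(D\cap\{y_t\notin B_t\})=0$, so
$$\alpha_t((a,b])\le\tau(D\cap\{a<y_t\le b\})\le\mu_t((a,b]\cap B_t).$$
Thus $\alpha_t\le\mu_t|_{B_t}\ll[\pi^0|_D]_t$. For $0<\varepsilon<1$, write
$$\mu=\Big((1-\varepsilon)\alpha+\tfrac\varepsilon2[\pi^0|_D]\Big)+\Big((1-\varepsilon)(\mu-\alpha)+\tfrac\varepsilon2[\pi^0]\Big)+\tfrac\varepsilon2[\pi^0|_{C\setminus D}].$$
By Lemma A.4, the first family has a coupling on $D$ and the second has a coupling on $C$. Adding these two couplings to $\frac\varepsilon2\pi^0|_{C\setminus D}$ gives an admissible $\pi$. For every threshold event $H$,
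$$\pi(E\cap H)\ge(1-\varepsilon)\alpha(H)=(1-\varepsilon)\tau(E\cap H)\ge(1-\varepsilon)\overline P(E\cap H).$$
Taking $H=\mathbb R^{m+1}$ and letting $\varepsilon\to0$ gives $\overline P(E)\ge\tau(E)$. ∎

#### Proof of case (iii)

Apply Lemma A.1 to $D=E\cap C_\theta$. By Lemma A.6(a),
$$\overline P(E)\ge\liminf_n\frac r{r+\eta_n(C^c)}\,\eta_n(D)\ge\rho(D)\ge\rho(E)-\theta .$$
Let $\theta\to0$. This completes the proof of Theorem 1. ∎

### Proof of Remark 1

(a) I use the standard parity example. Take three fair $\{0,1\}$ marginals, so that every weight is a multiple of $1/2$. Let $C=\{000,011,101,110\}$. The only admissible distribution is uniform on $C$. The event $E=\{y_2-y_0\ge1\}$ meets $C$ in one point, so $\overline P(E)=1/4$ and $\rho(E)\ge1/2$.

(b) With the same marginals and $C=\mathbb R^3$, let $E=\{y_0+y_1+y_2\ge2\}$. Markov's inequality and the distribution in (a) give $\overline P(E)=3/4$. Hence $\rho(E)=1$.

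(c) Take both marginals uniform on $[0,2)$, let $E=\{y_0=y_1\}$, and let
$$C=\{0\le y_0<y_1<1\}\cup\{|y_1-y_0|=1\}\cup\{1\le y_0=y_1\}.$$
Exchanging the two halves of $[0,2)$ is admissible. The fractional part increases strictly on the first set and is unchanged on the others, so the first set is null under every admissible distribution. Then $Y_0<1$ implies $Y_1\ge1$, which exhausts the mass of $\{Y_1\ge1\}$. So $\overline P(E)=0$.

Let $\eta_n\in\Pi$ rotate $[0,1)$ by $1/n$ and fix $[1,2)$. Its part $\sigma$ on $[1,2)^2$ does not depend on $n$, has mass $1/2$, and lives on $C\cap E$. Since $\eta_n(C^c)\to0$, (1) gives $\sigma(S)\le|S|$ for every layer. So $\rho(E)\ge1/2$.

(d) Embed $\prod_{n\ge1}\{0,\dots,n\}$ in $\mathbb R$ by $x\mapsto\sum_nx_n/\prod_{j\le n}(2j+2)$. This map is continuous and strictly increasing for the lexicographic order. Let both marginals have independent uniform digits. Let $C$ consist of the pairs that are equal or that differ by one in exactly one digit. This set is closed.

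Each digit has the same mean under both marginals. So an admissible distribution raises it and lowers it with equal probability, and $\overline P(y_1>y_0)\le1/2$.

Let $\eta_n\in\Pi$ add one to digit $n$ modulo $n+1$, and let $\sigma_n$ be its part with no wraparound. This part has mass $n/(n+1)$ and lives on $C\cap E$. By (1), $\sigma_n(S)\le|S|+1/(n+1)$. The average of $\sigma_n$ and its transpose can be completed on the diagonal to an admissible distribution, so also $\sigma_n(S)\le2|S|$. Any cover of finite total weight therefore satisfies
$$\frac n{n+1}\le\sum_k\min\Big\{2|S_k|,\ |S_k|+\frac1{n+1}\Big\}\longrightarrow\sum_k|S_k|.$$
Hence $\rho(E)=1$. ∎

### Proof of Theorem 2

The proof uses the standard relation between shortest paths and difference constraints (Ahuja et al. (1993)). Write
$$C=\{y:y_j\le g(y_i)\text{ for all }(i,j,g)\in\mathcal G\},$$
where $\mathcal G$ is finite and each $g:\mathbb R\to[-\infty,\infty]$ is nondecreasing. Such a representation exists: by Lemma A.3 and closedness, one may take $g_{ij}(a)=\sup\{x_j:x\in C,\ x_i\le a\}$ for all $i,j$.

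*The graph.* The nodes are pairs $p=(t,a)$ with $a\in[-\infty,\infty]$. All nodes $(t,-\infty)$ are identified as the source, and all nodes $(t,\infty)$ as the sink. Put $H_p=\{y_t\le a\}$ and $F(p)=F_t(a)$. Write $p\preceq p'$ in two cases:

- $p=(t,a)$ and $p'=(t,b)$ with $a\le b$;
- $p=(i,a)$ and $p'=(j,g(a))$ with $a\in\mathbb R$ and $(i,j,g)\in\mathcal G$.

In both cases $C\cap H_p\subset H_{p'}$. Draw an arc $p\to p'$ of length $F(p')-F(p)\ge0$ and an arc $p'\to p$ of length zero. Let $d$ be the infimum of lengths of finite paths. Reversing paths gives
$$d(p,p')=d(p',p)+F(p')-F(p).\tag{A.7}$$

*Potentials.* Call $G$ a *potential* if it vanishes at the source and
$$0\le G(p')-G(p)\le F(p')-F(p)\quad\text{whenever }p\preceq p'.$$
A potential satisfies $G(p')-G(p)\le d(p,p')$ for all nodes. For admissible $\pi$ and Borel $B$, the function $p\mapsto\pi(B\cap H_p)$ is a potential.

Conversely, given a potential $G$, the functions $G(t,\cdot)$ are the distribution functions of a family. Its comonotone coupling $\gamma_G$ lives on $C$. Indeed, for $(i,j,g)\in\mathcal G$ and $a=q_i(u)$, we have $G(j,g(a))\ge G(i,a)\ge u$, so $q_j(u)\le g(q_i(u))$. Since $F-G$ is also a potential, $\gamma_G+\gamma_{F-G}$ is admissible.

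It follows that
$$\kappa(a,b)=d\big((m,b),(0,a)\big).\tag{A.8}$$
For "$\le$," use the potential with $B=\{y_m>b\}$. For "$\ge$," use $G=d((m,b),\cdot)$. Then $\gamma_G$ lives on $\{y_m>b\}$ and gives mass $G(0,a)$ to $\{y_0\le a\}$.

*Formula (3).* Let $E=\{y_m-y_0\ge\delta\}$, and add zero-length arcs $(0,a)\to(m,a+\delta)$ for $a\in\mathbb R$. The potential $\pi(E\cap H_p)$ does not increase along them. So $\pi(E)$ is at most the distance from source to sink in the enlarged graph.

Let $G$ be the distance from the source in that graph. It is a potential with $G(m,b)\le G(0,b-\delta)$. Taking $b=q_m(u)$ gives $q_0(u)\le q_m(u)-\delta$, so $\gamma_G$ lives on $E$. Thus $\overline P(E)$ equals the distance to the sink, and $\gamma_G+\gamma_{F-G}$ attains it.

The shortest length of a path with no added arcs is one. By (A.8), the infimum over paths that use added arcs at $a_1,\dots,a_K$, in that order, is
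$$F_0(a_1)+\sum_{k<K}\kappa(a_{k+1},a_k+\delta)+1-F_m(a_K+\delta).$$
If $a_{k+1}\le a_k$, one can move from $(m,a_k+\delta)$ to $(m,a_{k+1}+\delta)$ at no cost and omit one added arc. So increasing sequences suffice, and (3) follows.

*Formula (4).* Take $E=\{y_m-y_0\le\delta\}$, and add instead the zero-length arcs $(m,a+\delta)\to(0,a)$. The same argument applies. By (A.7) and (A.8), the infimum for given $a_1,\dots,a_K$ is now
$$1-\sum_{k\le K}[F_0(a_k)-F_m(a_k+\delta)]+\sum_{k<K}\kappa(a_k,a_{k+1}+\delta).$$

Finally, $\pi(\Delta\le\delta)=\inf_{\delta'>\delta}\pi(\Delta<\delta')$. Exchanging this infimum with the infimum over $\pi$ proves the statement about $F_\Delta^L$. ∎

### Proof of Corollary 1

Put $W_j=F_{j-1}-F_j$, and let $c_1\le\dots\le c_m\le b$. On $C$, the event $\{y_0\le a,\ y_m>b\}$ is covered by $\{c_1<y_0\le a\}$ and the layers $\{y_{j-1}\le c_j<y_j\}$. This proves that $\kappa$ is at most the stated infimum.

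For the reverse inequality, set $c_{m+1}=b$ and
$$G(j,c)=\inf_{c_{j+1}\le\dots\le c_{m+1}}\Big\{(F_j(c)-F_j(c_{j+1}))^++\sum_{l=j+1}^mW_l(c_l)\Big\}.$$
The increments of $G(j,\cdot)$ lie between zero and those of $F_j$. Now fix $c_{j+1},\dots,c_m$. For $c_j\le c_{j+1}$,
$$(F_{j-1}(c)-F_{j-1}(c_j))^++W_j(c_j)=F_{j-1}(c\vee c_j)-F_j(c_j)\ge(F_j(c)-F_j(c_{j+1}))^+ .$$
At $c_j=c\wedge c_{j+1}$, the two sides of the inequality differ by exactly $W_j(c)$. Hence $0\le G(j-1,c)-G(j,c)\le W_j(c)$, including at $c=\pm\infty$.

So $G$ is a potential for the system $y_{j-1}\le y_j$, and $G(m,b)=0$. By (A.8), $\kappa(a,b)\ge G(0,a)$. ∎

### Proof of Corollary 2

Under concavity, use the system $y_0\le y_1$, $y_1\le h(y_0)$. Since $F$ is a potential and lengths are nonnegative, $d((t,a),(t,b))=(F_t(b)-F_t(a))^+$. So a path from $(1,b)$ to $(0,a)$ needs to change coordinate only once.

Changing along the arc $(1,c)\to(0,c)$ gives total length $F_0(a\vee c)-F_1(b\wedge c)$. This is nondecreasing for $c\ge b$, so it yields the first infimum. Passing through the source or the sink gives its limits as $c\to-\infty$ or $c\to\infty$. Changing along the zero-length arc $(1,h(c))\to(0,c)$ yields the second infimum. Now apply (A.8).

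Under convexity, the condition $Y_0\ge w$ is implied by the marginal of $Y_0$, by Assumption 1. The remaining condition is MTR for the pair $(h(Y_0),Y_1)$, and the expression for $\kappa$ follows from Corollary 1. ∎

## Appendix B

Suppose that each marginal has at most $N$ support points. In the graph used for Theorem 2, merge the nodes $(t,a)$ and $(t,b)$ whenever $F_t(a)=F_t(b)$.

The proof uses the constraints on a potential only at quantiles, which are support points. It is therefore enough to keep three kinds of arcs:

- those joining consecutive nodes in each coordinate;
- those joining $(i,a)$ and $(j,g(a))$, for support points $a$ of $\mu_i$;
- the added arcs that end at support points.

This graph has $O(mN)$ nodes and $O((m+|\mathcal G|)N)$ arcs, all of nonnegative length. Dijkstra's algorithm computes (3) or (4), together with the potential that defines an attaining distribution, in $O\big((m+|\mathcal G|)N\log((m+1)N)\big)$ operations. The direct linear program has up to $N^{m+1}$ variables.
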